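\documentclass{amsart}
\usepackage{amssymb,mathtools,hyperref}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\X}{\mathcal X}
\newcommand{\LL}{\mathcal L}
\newcommand{\NN}{\mathcal N}
\newcommand{\xtr}{x^{\mathrm{tr}}}
\newcommand{\Op}{O_{\prec}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Gradient Penalties Do Not Smooth Wide ReLU Networks]{Gradient Penalties Do Not Smooth Wide ReLU Networks:\\ the Function Learned from Derivative-Dependent Losses at Any Depth}
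\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gradient penalties, Sobolev training and the Deep Ritz method train a network on a loss that involves its input gradient. For shallow ReLU networks with a random, frozen hidden layer, Heiss, Teichmann and Wutte characterized the regularized minimizers of such losses in function space. We determine what stochastic gradient descent learns from them when the hidden layers are trained too, at any depth, in the infinite-width limit with neural tangent scaling. Values and slopes converge to an explicit flow, which is not the kernel gradient flow of the loss. On the sphere it minimizes a different functional, in which the penalty $\int|\nabla f|^2$ is replaced by a quadratic form that is bounded on $L^2$. The penalty therefore shrinks the learned function without smoothing it. For simple convex problems on the sphere and on the cube, the time-averaged training loss tends to infinity. These effects occur as soon as one hidden layer has a positive learning rate.
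\end{abstract}

\maketitle

\section{Introduction}

A direct way to ask a neural network for a regular function is to put its input gradient into the loss. This is done in double backpropagation \cite{DL}, in the training of Wasserstein critics \cite{Gul}, in Sobolev training \cite{Cza} and in the Deep Ritz method \cite{EY}. One expects that a sufficiently wide network then minimizes the given functional.

Heiss, Teichmann and Wutte \cite{HTW2} proved a statement of this kind for shallow ReLU networks whose first layer is random and untrained. As the width grows, the $\ell_2$-regularized minimizers converge, together with their first derivatives, to the solutions of a variational problem, the infinite generalized additive model (IGAM). Their loss may depend on the derivative and may contain integrals. Their result on gradient descent, however, concerns only the squared loss on function values, and only the last layer. They name as their long-term aim a description in function space of the regularization imposed by the architecture and the training algorithm.

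We give such a description for derivative-dependent losses and fully trained ReLU networks of any depth. The expectation above turns out to be false. The input gradient of a ReLU network jumps whenever a neuron switches on or off, and backpropagation does not see these jumps. At width $n$, about $\sqrt n$ neurons per layer switch at a given input, and each moves the slope by about $n^{-1/2}$. These contributions do not cancel. We compute their sum, obtain a closed equation for the learned function, and analyze its long-time behavior.

\subsection{Related Work}
For losses on function values, wide networks follow the gradient flow of the loss with respect to the neural tangent kernel (NTK) \cite{JGH}. Descriptions of the learned function by regularization functionals are given in \cite{HTW1,HTW2,JM}. For smooth activations, the NTK approach has been extended to losses with derivatives \cite{WYP}.

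For ReLU, Cocola and Hand \cite{CH} study Sobolev training of two-layer networks. Their equation for the residuals is derived with the activation pattern held fixed, so it does not contain the switching term, which we show to be of leading order. Etmann \cite{Etm} describes the discontinuities of double backpropagation. The work closest to our conclusions is that of Rowan \cite{Row}. He observes numerically that the Deep Ritz method fails for shallow ReLU networks in one dimension, and traces this to the Dirac term that automatic differentiation omits. A related observation for penalties on the parameter gradient appears in \cite{DAM}. Thus the omission is known. To our knowledge, the resulting infinite-width dynamics, the function it learns and the divergence of the loss are new, even for one hidden layer.

Non-symmetric kernels also arise in surrogate gradient learning \cite{EMG}. Our proof uses Gaussian conditioning \cite{Bol,Yang} and the idea of \cite{ALS} to treat switched neurons as a sparse perturbation. The usual upper bound $n^{2/3}$ on their number suffices for function values. For slopes we have to identify them up to $o(\sqrt n)$ exceptions.

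\subsection{Preliminaries}
Let $d\ge1$. The input space $\X\subset\R^{d+1}$ is the sphere $S^d$ or the cube $[-1,1]^d\times\{1\}$. On the cube, the last coordinate provides the first-layer bias. We write $dx$ for the uniform probability measure on $\X$ and $\nabla_\X$ for the tangential part of the gradient $\nabla$ of $\R^{d+1}$. As in \cite{HTW2}, the loss consists of a data term and an integral:
\begin{equation}\label{eq:loss}
\LL(f)=\sum_{i=1}^N\ell_i\big(f(\xtr_i)\big)+\int_\X u\big(x,f(x),\nabla_\X f(x)\big)\,\mu(x)\,dx .
\end{equation}
The following assumption is always in place. It does not require convexity.

\begin{assumption}[Loss]
We have $N\ge0$, the points $\xtr_i\in\X$ are pairwise non-parallel, and $\mu$ is a bounded probability density. Each $\ell_i$ has a Lipschitz derivative. The function $u$ is measurable and $u(\cdot,0,0)\in L^1$. The gradient of $u(x,\cdot,\cdot)$ is Lipschitz, uniformly in $x$, and its value at $(0,0)$ is square integrable in $x$.
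\end{assumption}

We denote by $r_f(x)\in\R$ and $\rho_f(x)\in T_x\X$ the derivatives of $u$ in its second and third argument, evaluated along $f$.

\subsubsection{Our Contribution}
\begin{itemize}
\item We prove that values and slopes of a wide network trained on \eqref{eq:loss} converge to an explicit flow, at any depth (Theorems~\ref{thm:slopes} and~\ref{thm:flow}).
\item For regression on the sphere with a convex gradient penalty, we identify the functional that this flow minimizes (Theorem~\ref{thm:functional}).
\item We show that gradient penalties fail to control the gradient, and that training can drive a convex loss to infinity (Theorem~\ref{thm:blowup} and Corollary~\ref{cor:blowup}). Among all choices of layerwise learning rates, only the randomized network avoids this.
\end{itemize}

\subsection{Notation}
\begin{remark}[General Notation]
For matrices, $\|\cdot\|$ is the operator norm. For vectors and matrices, $\|\cdot\|_\infty$ is the largest absolute entry. We write $X\prec Y$ or $X=\Op(Y)$ if $\PP[|X|>n^\epsilon Y]\le n^{-C}$ for all $\epsilon,C>0$ and all large $n$. On $S^d$, we write $[f]_k$ for the component of $f$ in the spherical harmonics of degree $k$, and $\Lambda_k=k(k+d-1)$ for the corresponding eigenvalue of $-\Delta$. A kernel and its integral operator share the same symbol.
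\end{remark}

Section~\ref{sec:flow} introduces the limiting flow and Section~\ref{sec:net} the networks. The results are stated in Section~\ref{sec:main}, summarized in Section~\ref{sec:conclusion} and proved in Appendix~\ref{sec:proofs}.

\section{The Backpropagation Flow in Function Space}\label{sec:flow}

Fix the number $L\ge1$ of hidden layers and learning rates $\eta_1,\dots,\eta_{L+1}\ge0$ with sum $\bar\eta>0$. We say that \emph{a hidden layer is trained} if $\eta_l>0$ for some $l\le L$. Otherwise the network is \emph{randomized}.

\begin{definition}[Kernels]
Let $\kappa(c)=\frac1\pi\big(\sqrt{1-c^2}+(\pi-\arccos c)\,c\big)$. For nonzero $y,x\in\R^{d+1}$ with angle $\alpha_0$, define $\alpha_l=\arccos\kappa(\cos\alpha_{l-1})$ and
\[
\Sigma^l(y,x)=|y||x|\cos\alpha_l,\qquad q^l(y,x)=1-\alpha_{l-1}/\pi .
\]
The NTK $\Theta$ and the $\R^{d+1}$-valued \emph{backpropagation kernel} $\Gamma$ are
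\[
\Theta=\sum_{l=1}^{L+1}\eta_l\,\Sigma^{l-1}\prod_{j=l}^Lq^j,\qquad
\Gamma=\sum_{l=1}^{L+1}\eta_l\,\big(\nabla_x\Sigma^{l-1}\big)\prod_{j=l}^Lq^j .
\]
\end{definition}

By homogeneity, $\Gamma(y,x)\cdot x=\Theta(y,x)$. In contrast to $\nabla_x\Theta$, the kernel $\Gamma$ contains no derivatives of the factors $q^j$.

\begin{definition}[Backpropagation flow]
Put
\[
\mathcal B(f,x)=\sum_{i=1}^N\ell_i'\big(f(\xtr_i)\big)\Theta(\cdot,\xtr_i)+r_f(x)\,\Theta(\cdot,x)+\Gamma(\cdot,x)\cdot\rho_f(x).
\]
The \emph{backpropagation flow} is the solution of
\begin{equation}\label{eq:flow}
\partial_Tf_T=-\int_\X\mathcal B(f_T,x)\,\mu(x)\,dx,\qquad f_0=0 .
\end{equation}
It exists for all times and is unique, see Section~\ref{sec:proofflow}.
\end{definition}

\begin{remark}[Connection to \cite{HTW2}]\label{rem:frozen}
For a randomized network, $\Theta=\bar\eta\Sigma^L$ and $\Gamma=\nabla_x\Theta$. Then \eqref{eq:flow} is the gradient flow of $\LL$ in the reproducing kernel Hilbert space (RKHS) of $\bar\eta\Sigma^L$, so the loss never increases. For $L=1$, the squared RKHS norm is a multiple of the IGAM functional of \cite{HTW2}, taken with the weight $g_s(r)\propto(1+r^2)^{-(d+3)/2}$ of Gaussian initialization.
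\end{remark}

On the sphere, let $s_k$ and $\vartheta_k$ be the eigenvalues of $\Sigma^L$ and $\Theta$ in degree $k$. We call $k$ \emph{active} unless $L=1$ and $k\ge3$ is odd. Let $\mathcal V\subset L^2(S^d)$ be the closed span of the harmonics of active degree. Thus $\mathcal V=L^2$ for $L\ge2$.

\begin{lemma}[The kernels on the sphere]\label{le:sphere}\leavevmode
\begin{enumerate}[a)]
\item For $y,x\in S^d$ and $\rho\perp x$ we have $\Gamma(y,x)\cdot\rho=\bar\eta\,\nabla_x\Sigma^L(y,x)\cdot\rho$.
\item The numbers $s_k,\vartheta_k$ are positive for active $k$ and zero otherwise. For active $k$, $s_k\asymp(1+k)^{-d-3}$.
\item If a hidden layer is trained, then $\vartheta_k\asymp(1+k)^{-d-1}$ for active $k$. Moreover, with $\beta=\prod_{j=2}^Lq^j(x,-x)$,
\begin{equation}\label{eq:mk}
m_k:=\frac{\bar\eta\,\Lambda_ks_k}{\vartheta_k}=\frac{(d+1)\,\bar\eta\,\big(L+(-1)^k\beta\big)}{\sum_{l=1}^L(L+1-l)\eta_l+(-1)^k\beta\eta_1}+o(1)\qquad(k\to\infty).
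\end{equation}
For $L=1$ and $\eta_1=\eta_2$ we have exactly $m_k=2(d+1)\Lambda_k/(d+2+\Lambda_k)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Section~\ref{sec:proofsphere}.\end{proof}

\section{Wide ReLU Networks and Their Training}\label{sec:net}

\begin{definition}[Network]
Let $\sigma(z)=\sqrt2\max(z,0)$ and $\chi=\sqrt2\,\mathbf 1_{(0,\infty)}$. For $x\in\R^{d+1}$ put
\[
z^1=W^1x,\qquad z^{l+1}=n^{-1/2}W^{l+1}\sigma(z^l),\qquad \NN_\theta(x)=n^{-1/2}a^\top\sigma(z^L).
\]
The parameter $\theta$ consists of $W^1\in\R^{n\times(d+1)}$, of $W^2,\dots,W^L\in\R^{n\times n}$, and of $a\in\R^n$, which we also call $W^{L+1}$. The entries of the initial parameter $\theta_0$ are independent standard Gaussians.
\end{definition}

Derivatives of the network are computed with $\sigma'=\chi$ and $\chi'=0$, as in automatic differentiation. They are the exact derivatives wherever no preactivation vanishes. In order to start from the zero function, we subtract the initial network \cite{COB}.

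\begin{definition}[Stochastic gradient descent]
Let $\gamma>0$, and let $X_0,X_1,\dots$ be independent samples from $\mu$, independent of $\theta_0$. With $f=\NN_\theta-\NN_{\theta_0}$, set
\[
W^l_{t+1}=W^l_t-\gamma\eta_l\nabla_{W^l}\Big[\sum_{i=1}^N\ell_i\big(f(\xtr_i)\big)+u\big(X_t,f(X_t),\nabla_\X f(X_t)\big)\Big]_{\theta=\theta_t}.
\]
The learned function after $t$ steps is $f^n_t=\NN_{\theta_t}-\NN_{\theta_0}$.
\end{definition}

Since $\NN_\theta(x)=x\cdot\nabla\NN_\theta(x)$ and $\nabla\NN_\theta$ is homogeneous of degree zero, each step subtracts a sum of \emph{elementary updates}
\[
\mathcal U(\theta;x,p)=\big(\eta_l\nabla_{W^l}[\,p\cdot\nabla\NN_\theta(x)]\big)_{l\le L+1},\qquad |x|=1,\quad p\in\R^{d+1}.
\]

\section{Main Theorems}\label{sec:main}

\subsection{Network and Gradient Descent \texorpdfstring{$\to$}{to} Backpropagation Flow}

The first theorem is the core of the paper. It shows that the slope of the trained network converges to the true derivative of the limit function, including the derivatives of the factors $q^j$. Backpropagation omits these terms at the point $x$ where the loss is evaluated. The switching neurons restore them at the point $y$ where the result is observed.

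\begin{theorem}[Values and slopes after training]\label{thm:slopes}
Let $\mathcal P$ be a finite set of pairwise non-parallel unit vectors and let $y,x_1,\dots,x_J\in\mathcal P$. Let $p_1,\dots,p_J$ be random vectors, bounded by a constant, which may depend on $\theta_0$ in any way. For fixed indices $t'<t$ put
\[
\theta_t=\theta_{t-1}-\mathcal U(\theta_{t'};x_t,p_t)\quad(1\le t\le J),\qquad g=-\sum_{t=1}^J\Gamma(\cdot,x_t)\cdot p_t .
\]
\begin{enumerate}[a)]
\item We have $\NN_{\theta_J}(y)-\NN_{\theta_0}(y)=g(y)+\Op(n^{-1/6})$.
\item If $y\cdot p_t=0$ for every $t$ with $x_t=y$, then $g$ is differentiable at $y$ and
\[
\nabla\NN_{\theta_J}(y)-\nabla\NN_{\theta_0}(y)=\nabla g(y)+\Op(n^{-1/18}).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:proofslopes}.\end{proof}

\begin{theorem}[Wide networks follow the backpropagation flow]\label{thm:flow}
Let $T,\epsilon>0$, let $Y$ be an independent uniform point of $\X$, and put $e=f^n_{\lfloor T/\gamma\rfloor}-f_T$. Then
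\[
\lim_{\gamma\to0}\ \limsup_{n\to\infty}\ \PP\Big[\,|e(Y)|+|\nabla_\X e(Y)|+\sum_{i=1}^N|e(\xtr_i)|>\epsilon\Big]=0 .
\]
\end{theorem}

If the data consist of slopes only, training every layer has the same effect as training the last one.

\begin{corollary}[Derivative data]\label{cor:derivative}
Let $\X=S^d$ and let $v_i\perp\xtr_i$. Run gradient descent with step size $\gamma$ on $\frac12\sum_i|\nabla_\X f(\xtr_i)-v_i|^2$. For each $t$, the values and slopes of $f^n_t$ converge in probability, at the training points and at every point not parallel to one of them. The limit depends on the learning rates only through $\bar\eta$. If $\gamma$ is small, this limit converges as $t\to\infty$ to the function of least norm in the RKHS of $\Sigma^L$ that has the prescribed slopes.
\end{corollary}
\begin{proof}Theorem~\ref{thm:flow} and the corollary are proved in Section~\ref{sec:proofflow}.\end{proof}

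\subsection{Backpropagation Flow \texorpdfstring{$\to$}{to} Regularization Functional}

We now consider regression with a gradient penalty,
\begin{equation}\label{eq:penalized}
\LL(f)=\int_\X\Big(\tfrac12(f-f^\star)^2+\Phi(\nabla_\X f)\Big)\mu\,dx ,
\end{equation}
where $f^\star\in L^2$ and $\Phi:\R^{d+1}\to\R$ has a Lipschitz gradient. Examples are the Lipschitz penalty $\lambda(|\xi|-1)_+^2$ and the quadratic penalty $\frac\lambda2|\xi|^2$, with $\lambda>0$. In the latter case, with $\mu=1$, \eqref{eq:penalized} is the Deep Ritz energy of $f-\lambda\Delta f=f^\star$.

\begin{theorem}[The functional that is minimized]\label{thm:functional}
Let $\X=S^d$, $\mu=1$ and $f^\star\in\mathcal V$, and suppose that a hidden layer is trained on \eqref{eq:penalized}. All sums run over active $k$.
\begin{enumerate}[a)]
\item If $\Phi(\xi)=\frac\lambda2|\xi|^2$, then $f_T$ converges in $L^2$, as $T\to\infty$, to
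\[
f_\infty=\operatorname*{arg\,min}_{f\in\mathcal V}\ \|f-f^\star\|_{L^2}^2+\lambda P(f),\qquad P(f)=\sum_km_k\|[f]_k\|_{L^2}^2 ,
\]
where $(m_k)$ is the bounded sequence \eqref{eq:mk}. In particular, $f_\infty$ belongs to exactly the same Sobolev spaces $H^s$ as $f^\star$.
\item If $\Phi$ is convex and $f^\star\in H^1$, then $f_T$ converges in $H^1$ to the unique minimizer in $\mathcal V\cap H^1$ of
\[
\mathcal F(f)=\frac12\sum_k\frac{\vartheta_k}{\bar\eta s_k}\|[f-f^\star]_k\|_{L^2}^2+\int\Phi(\nabla_\X f)\,dx .
\]
The first term is comparable to $\|f-f^\star\|_{H^1}^2$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:prooffunctional}.\end{proof}

In case a), the minimizer of $\LL$ multiplies $[f^\star]_k$ by $1/(1+\lambda\Lambda_k)$ and so gains two derivatives. The network multiplies it by $1/(1+\lambda m_k)$. For one hidden layer and equal learning rates, this factor never falls below $1/(1+2(d+1)\lambda)$.

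\subsection{Divergence of the Training Loss}

The failure to smooth does not rely on convexity, on uniform data or on the sphere. Put
\[
\mathcal E=\liminf_{T\to\infty}\Big(\frac1T\int_0^T\|f_t\|_{H^1}^2\,dt\Big)^{1/2}.
\]

\begin{theorem}[Gradient penalties do not control the gradient]\label{thm:blowup}
Suppose that a hidden layer is trained.
\begin{enumerate}[a)]
\item Consider \eqref{eq:penalized} on $S^d$, with any $\Phi$ as above and a positive Lipschitz density $\mu$. If $L=1$, let $\mu$ and $f^\star$ be even. Then
\[
\|f^\star\|_{H^1}\le C(1+\mathcal E),
\]
with $C$ independent of $f^\star$. In particular, $\mathcal E=\infty$ if $f^\star\notin H^1$.
\item Consider \eqref{eq:penalized} on the cube, with $\mu=1$, with $\Phi(\xi)=\frac\lambda2|\xi|^2$, and with $f^\star$ the sign of the first coordinate. Then $\mathcal E=\infty$.
\item Consider $\LL(f)=\frac12\sum_i(f(\xtr_i)-y_i)^2+\frac\lambda2\int|f'|^2dx$ on $S^1$. If the labels $y_i$ are not all equal, then $\mathcal E=\infty$.
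\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:blowup}
Consider case b), case c), or case a) with $f^\star\notin H^1$ and $\Phi(\xi)\ge c|\xi|^2-C$ for some $c>0$. Then $\frac1T\int_0^T\LL(f_t)\,dt\to\infty$. Moreover, for every $A$ there is a $T$ such that
\[
\lim_{\gamma\to0}\ \liminf_{n\to\infty}\ \PP\big[\LL\big(f^n_{\lfloor T/\gamma\rfloor}\big)>A\big]=1 .
\]
\end{corollary}
\begin{proof}The theorem and the corollary are proved in Section~\ref{sec:proofblowup}.\end{proof}

Each step of the algorithm follows the exact gradient of an unbiased sample of $\LL$. This does not contradict the corollary. The sampled loss is discontinuous in $\theta$, so differentiation and expectation do not commute.

\section{Conclusion}\label{sec:conclusion}

\paragraph{\textbf{Randomized networks}} If only the last layer is trained, the limit is a gradient flow of the stated loss. This is the class of networks studied in \cite{HTW2}.

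\paragraph{\textbf{Trained hidden layers}} In all other cases, the quadratic gradient penalty on the sphere leads to
\[
f^n_{\lfloor T/\gamma\rfloor}\ \underset{\text{Theorem~\ref{thm:flow}}}{\overset{n\to\infty,\ \gamma\to0}{\approx}}\ f_T\ \underset{\text{Theorem~\ref{thm:functional}}}{\overset{T\to\infty}{\approx}}\ \operatorname*{arg\,min}_{f\in\mathcal V}\ \|f-f^\star\|_{L^2}^2+\lambda P(f),\qquad P(f)\le C\|f\|_{L^2}^2 .
\]
Hidden layers are usually frozen to save computation. In the regime studied here, freezing them is necessary for training to minimize this loss for all targets.

\subsection{Further Extensions}
The limits are taken in the order $n\to\infty$, $\gamma\to0$, $T\to\infty$. We make no claim about $T\to\infty$ at fixed width, or about scalings with feature learning. We also leave open the case where both the value and the slope are trained repeatedly at one and the same point. There, the motion of a neuron depends to leading order on its own activation, and Theorem~\ref{thm:slopes}\,b) does not apply.

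\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:slopes}}\label{sec:proofslopes}

After a rotation we may assume $y=e_1$. Put $A^l=n^{-1/2}W^l$, and call $G^l(x)=\diag\chi(z^l(x))$ the \emph{gates}. The forward and backward variables at $x$ are
\[
H^0=\sqrt n\,I_{d+1},\quad Z^l=A^lH^{l-1},\quad H^l=G^lZ^l,\qquad b^L=a,\quad \delta^l=G^lb^l,\quad b^{l-1}=(A^l)^\top\delta^l .
\]
Thus $z^l(x)=Z^l(x)x$ and $\nabla\NN_\theta=n^{-1/2}(H^L)^\top a$. A subscript $t$ refers to $\theta_t$, and from now on $a=a_0$. The updates read
\begin{equation}\label{eq:update}
\begin{aligned}
A^l_t-A^l_{t-1}&=-\eta_ln^{-3/2}\,\delta^l_{t'}(x_t)\big(H^{l-1}_{t'}(x_t)p_t\big)^\top,\\
a_t-a_{t-1}&=-\eta_{L+1}n^{-1/2}H^L_{t'}(x_t)p_t .
\end{aligned}
\end{equation}
We also write
\[
Q^l(y,x)=\nabla_y\nabla_x^\top\Sigma^l(y,x),\qquad c^j_t=\nabla_x\Sigma^{j-1}(y,x_t)\cdot p_t=y^\top Q^{j-1}(y,x_t)p_t .
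\]
Since $\Sigma^l$ is symmetric and $\Sigma^l(x,x)=|x|^2$, we have $c^j_t=y\cdot p_t$ whenever $x_t=y$.

\begin{proof}[Proof of Theorem~\ref{thm:slopes}]
Fix a unit vector $w$, and evaluate all variables at $y$. Telescoping the product $a^\top G^LA^L\cdots G^1A^1H^0w$ gives
\begin{multline}\label{eq:telescope}
w\cdot(\nabla\NN_{\theta_J}-\nabla\NN_{\theta_0})=n^{-1/2}(a_J-a)^\top H^L_0w\\
+n^{-1/2}\sum_{l=1}^L(\delta^l_J)^\top(A^l_J-A^l_0)H^{l-1}_0w+\sum_{l=1}^LF^l ,
\end{multline}
where $F^l=n^{-1/2}(b^l_J)^\top(G^l_J-G^l_0)Z^l_0w$ is the contribution of the switched gates. The lemmata below proceed as follows.
\begin{enumerate}[label=step \arabic*,start=0,leftmargin=4em]
\item Lemma~\ref{le:fields} collects facts about the limiting Gaussian fields.
\item Lemma~\ref{le:coupling} couples the initial network to one whose gates are independent of its weights.
\item Lemmas~\ref{le:words} and~\ref{le:perturbed} control products of weights and gates under sparse perturbations.
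\item Lemma~\ref{le:apriori} gives a priori bounds along training.
\item Lemma~\ref{le:switch} identifies the gates that switch.
\item Lemma~\ref{le:flux} computes $F^l$.
\end{enumerate}
By \eqref{eq:update} and Lemma~\ref{le:apriori}, the terms of \eqref{eq:telescope} other than the $F^l$ sum to
\begin{equation}\label{eq:frozenpart}
-\sum_t\sum_{j=1}^{L+1}\eta_j\,w^\top Q^{j-1}(y,x_t)p_t\prod_{i=j}^Lq^i(y,x_t)+\Op(n^{-1/6}).
\end{equation}

For a), take $w=y$. The main term of \eqref{eq:frozenpart} is then $g(y)$. At a switched gate $|z^l_0|\le|z^l_J-z^l_0|$. By Lemma~\ref{le:apriori}, $(G^l_J-G^l_0)z^l_0$ therefore has norm $\Op(1)$ and $\Op(n^{2/3})$ nonzero entries. The restriction of $b^l_J$ to these entries has norm $\Op(n^{1/3})$. Hence $F^l\prec n^{-1/6}$.

For b), add the expressions of Lemma~\ref{le:flux} to \eqref{eq:frozenpart}. By the product rule, the sum is $\partial_wg(y)+\Op(n^{-1/18})$. A term of $g$ with $x_t=y$ is a product of a $C^1$ function that vanishes at $y$ and a continuous function. It is thus differentiable at $y$, and its derivative is the one in \eqref{eq:frozenpart}.
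\end{proof}

\begin{lemma}[step 0]\label{le:fields}
For $l\ge1$, let $\mathsf z^l$ be the centered Gaussian field on $\R^{d+1}\setminus\{0\}$ with covariance $\Sigma^{l-1}$. It has a continuous mean-square gradient $\mathsf Z^l$, written as a row vector, and $\mathsf z^l(x)=\mathsf Z^l(x)x$. Moreover:
\begin{enumerate}[(i)]
\item $q^l(y,x)=\E[\chi(\mathsf z^l(y))\chi(\mathsf z^l(x))]$ and $Q^l(y,x)=\E[\chi(\mathsf z^l(y))\chi(\mathsf z^l(x))\,\mathsf Z^l(y)^\top\mathsf Z^l(x)]$.
\item The block matrix $\mathbf Q^l=(Q^l(x,x'))_{x,x'\in\mathcal P}$ is positive definite.
\item For non-parallel unit vectors $y,x$, the derivative in $y$ satisfies
\[
\partial_wq^l(y,x)=\pi^{-1/2}\,\E\big[(\mathsf Z^l(y)w)\,\chi(\mathsf z^l(x))\,\big|\,\mathsf z^l(y)=0\big].
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The formula for $q^l$ and the identity $\Sigma^l(y,x)=\E[\sigma(\mathsf z^l(y))\sigma(\mathsf z^l(x))]$ are the arc-cosine formulas \cite{CS}. The field $\mathsf z^1$ is linear. If $\mathsf z^l$ is $C^1$ in mean square, then so is $\sigma(\mathsf z^l)$, with gradient $\chi(\mathsf z^l)\mathsf Z^l$, because $\sigma$ is Lipschitz and $\mathsf z^l(x)\ne0$ almost surely. This gives (i) and the continuity of $Q^l$, and hence the regularity of $\mathsf z^{l+1}$.

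For (ii) we argue as in \cite{Du}. Suppose that $\sum_{x\in\mathcal P}\chi(\mathsf z^l(x))\mathsf Z^l(x)v_x=0$ almost surely. Write all variables as linear forms in a standard Gaussian vector. The hyperplanes $\{\mathsf z^l(x)=0\}$ are distinct, since all correlations lie in $(-1,1)$. Comparing two chambers that are separated only by the hyperplane of $x$ gives $\mathsf Z^l(x)v_x\equiv0$. Thus $v_x^\top Q^{l-1}(x,x)v_x=0$, and $v_x=0$ by induction from $Q^0=I$.

For (iii), let $c=\Sigma^{l-1}(y,x)/|y|$ and $\xi=\mathsf Z^l(y)w$. Since $\E[\xi\,\mathsf z^l(y)]=y\cdot w$, the conditional covariance of $\xi$ and $\mathsf z^l(x)$ given $\mathsf z^l(y)$ is $\partial_w\Sigma^{l-1}-c\,y\cdot w=\partial_wc$. The conditional variance of $\mathsf z^l(x)$ is $1-c^2$. So the conditional expectation equals $\partial_wc/\sqrt{\pi(1-c^2)}$. Now differentiate $q^l=1-\arccos(c)/\pi$.
\end{proof}

\begin{lemma}[step 1]\label{le:coupling}
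Let $m=(d+1)|\mathcal P|$. On an enlarged probability space there are matrices $\tilde Z^l(x)$, for $1\le l\le L$ and $x\in\mathcal P$, and $\tilde A^l$, for $2\le l\le L$, with the following properties. We write $\tilde z^l(x)=\tilde Z^l(x)x$, and $\tilde Z$ for the collection of all $\tilde Z^l(x)$.
\begin{enumerate}[(i)]
\item The $n$ rows of $(\tilde Z^l(x))_{x\in\mathcal P}$ are independent copies of $(\mathsf Z^l(x))_{x\in\mathcal P}$. The matrix $\sqrt n\tilde A^l$ is standard Gaussian. The $L$ families $\tilde Z^l$, the matrices $\tilde A^l$ and $a$ are independent.
\item $\|Z^l_0(x)-\tilde Z^l(x)\|_\infty\prec n^{-1/2}$, and $z^l_0(y)=\nu_l\tilde z^l(y)$ with a scalar $\nu_l=1+\Op(n^{-1/2})$.
\item $A^l_0-\tilde A^l=(n^{-1/2}\Xi^l-\tilde A^lE^l)(E^l)^\top$, where $\Xi^l,E^l\in\R^{n\times m}$ are functions of $\tilde Z$ with $\|\Xi^l\|_\infty\prec1$ and $\|E^l\|_\infty\prec n^{-1/2}$.
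\end{enumerate}
\end{lemma}
\begin{proof}
Put $\tilde Z^1(x)=W^1_0$. For $l\ge2$, list $y$ first and take a QR decomposition $(H^{l-1}_0(x))_{x\in\mathcal P}=\sqrt n\,E^lR^l$, where $R^l$ has a nonnegative diagonal. With a fresh standard Gaussian matrix $\Xi'\in\R^{n\times m}$, set
\[
\Xi^l=W^l_0E^l,\qquad \sqrt n\,\tilde A^l=W^l_0\big(I-E^l(E^l)^\top\big)+\Xi'(E^l)^\top .
\]
Given the earlier layers, these are independent standard Gaussian matrices, and $(Z^l_0(x))_x=\Xi^lR^l$. Define $(\tilde Z^l(x))_x=\Xi^l\bar R^l$, where $\bar R^l$ is the invertible upper triangular Cholesky factor of $\mathbf Q^{l-1}$. This gives (i), the identity in (iii) and the stated measurability.

Suppose that the first bound in (ii) holds in layer $l-1$. Then $z^{l-1}_0(x)$ and $\tilde z^{l-1}(x)$ differ in sign in $\Op(\sqrt n)$ places. By concentration of sums over independent rows, $(R^l)^\top R^l=\mathbf Q^{l-1}+\Op(n^{-1/2})$. The Cholesky map is smooth near $\mathbf Q^{l-1}$, so $R^l=\bar R^l+\Op(n^{-1/2})$. This yields the bounds in layer $l$. Finally, $y=e_1$ and $\bar R^l_{11}=1$, so comparing first columns gives $\nu_l=R^l_{11}$.
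\end{proof}

Put $\tilde G^l(x)=\diag\chi(\tilde z^l(x))$. Define $\tilde b^l$ and $\tilde\delta^l$ by the backward recursion with $\tilde A$, $\tilde G$ and $a$. We regard the layers as distinct copies of $\R^n$. A \emph{word} is a composable product, of length independent of $n$, of the following factors: the matrices $\tilde A^j$, their transposes, and uniformly bounded diagonal matrices that act within one layer and are functions of $\tilde Z$. Every word satisfies $\|M\|\prec1$.

\begin{lemma}[step 2, words]\label{le:words}
Let $M$ be a word.
\begin{enumerate}[(i)]
\item There is a bounded diagonal matrix $D_M$, equal to zero if $M$ connects different layers, such that simultaneously for all index sets $S,S'$,
\[
\|(M-D_M)_{S,S'}\|\prec\sqrt{(|S|+|S'|)/n}.
\]
\item If the vector $v$ is a function of $\tilde Z$ and $a$, then $\|Mv\|_\infty\prec\|v\|_\infty$.
\item For diagonal factors $B^j,\dots,B^L$ and $x\in\mathcal P$,
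\[
\tfrac1n\,a^\top B^L\tilde A^LB^{L-1}\cdots\tilde A^{j+1}B^j\,\tilde\delta^j(x)=\prod_{i=j}^L\tfrac1n\tr\big(B^i\tilde G^i(x)\big)+\Op(n^{-1/2}).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on $\tilde Z$ and $a$. Let $M^\circ$ arise from $M$ by replacing each $\tilde A^j$ by its nearest point, in Frobenius norm, in the convex set $\{\|\cdot\|\le3\}$. Then $M^\circ=M$ outside an event of exponentially small probability. Let $D_M$ be the conditional mean of $M^\circ$.

The law of the truncated matrices is invariant under changing the signs of coordinates, separately in each layer. These sign changes commute with the diagonal factors. Hence $D_M$ is diagonal, and it vanishes if $M$ connects different layers.

For unit vectors $v,v'$, the function $v'^\top M^\circ v$ is $Cn^{-1/2}$-Lipschitz in the standard Gaussian entries. Thus
\begin{equation}\label{eq:conc}
\PP\big[\,|v'^\top(M^\circ-D_M)v|>s\,\big|\,\tilde Z,a\big]\le2e^{-cns^2}.
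\end{equation}
For given sizes, there are at most $(9n)^{|S|+|S'|}$ choices of $S,S'$ and of points in $\frac14$-nets of their unit spheres. A union bound gives (i). Taking for $v'$ the coordinate vectors, and using $\|v\|_2\le\sqrt n\|v\|_\infty$, gives (ii).

In (iii), the left side is $\frac1na^\top Ma$ for a word $M$. By \eqref{eq:conc} and concentration in $a$, it equals $\frac1n\tr D_M+\Op(n^{-1/2})$. The matrix $D_M$ is exponentially close to $\E[M\,|\,\tilde Z]$. We compute the latter from the inside out, using $\E[\tilde AB\tilde A^\top]=\frac1n\tr(B)I$.
\end{proof}

Call a vector \emph{negligible} if it equals $e'+e''$ with $\|e'\|_2\prec n^{1/6}$ and $\|e''\|_\infty\prec n^{-1/6}$. The perturbations in the next lemma may depend on all random variables.

\begin{lemma}[step 2, perturbed words]\label{le:perturbed}
Let $M$ be a word from layer $L$ to layer $l$. Let $\hat M$ arise from $M$ as follows. Each occurrence of $\tilde A^j$, transposed or not, is replaced by a matrix $\hat A$ with $\|\hat A-A^j_0\|\prec n^{-1/2}$. Each diagonal factor is changed by bounded amounts in $\Op(n^{2/3})$ places. Let $\|\hat a-a\|_2\prec1$. Then
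\[
\hat M\hat a=Ma+v+e ,
\]
where $e$ is negligible, $\|v\|_\infty\prec1$, and $v$ is supported on the places where a diagonal factor of layer $l$ was changed.
\end{lemma}
\begin{proof}
We apply the factors one at a time and show that the current vector has the form
\[
V=M_0a+\sum_iM_iv_i+e',\qquad \|e'\|_2\prec n^{1/6}.
\]
Here $M_0$ is the part of $M$ applied so far, and the $M_i$ are boundedly many fixed words. Each $v_i$ satisfies $\|v_i\|_\infty\prec1$ and is supported on the changed places of one diagonal factor. Initially $V=a+(\hat a-a)$. Note that $\|V\|_2\prec\sqrt n$.

Consider a factor $\hat A$. The vector $\tilde AV$ has the required form, and $\|(\hat A-A_0)V\|_2\prec1$. By Lemmas~\ref{le:coupling}(iii) and~\ref{le:words}(ii), $A_0-\tilde A$ is a sum of $m$ matrices $h_1h_2^\top$. The vectors $h_1,h_2$ are functions of $\tilde Z$ and the $\tilde A^j$, and they satisfy $\|M'h\|_\infty\prec n^{-1/2}$ for every word $M'$. For such an $h$, the number $h^\top M_0a$ is conditionally Gaussian with variance $\Op(1)$, and
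\[
|h^\top M_iv_i|\le\|M_i^\top h\|_\infty\|v_i\|_1\prec n^{1/6}.
\]
Thus $\|(A_0-\tilde A)V\|_2\prec n^{1/6}$. Transposed factors are treated in the same way.

Consider a diagonal factor $B+B'$, where $B'$ is the change. The vector $BV$ has the required form. The vector $B'(M_0a+\sum_iD_{M_i}v_i)$ is a new $v_i$, by Lemma~\ref{le:words}(ii). By Lemma~\ref{le:words}(i),
\[
\|B'(M_i-D_{M_i})v_i\|_2\prec n^{-1/6}n^{1/3}=n^{1/6}.
\]
This completes the induction.

At the end put $v=\sum_iD_{M_i}v_i$. Only those $v_i$ that belong to layer $l$ contribute. By Lemma~\ref{le:words}(i), the $\lceil n^{2/3}\rceil$ largest entries of $(M_i-D_{M_i})v_i$ have Euclidean norm $\Op(n^{1/6})$. All its other entries are therefore $\Op(n^{-1/6})$, so this vector is negligible.
\end{proof}

\begin{lemma}[step 3]\label{le:apriori}
For all $s,t\le J$ and $x\in\mathcal P$,
\[
\|A^l_t-A^l_0\|\prec n^{-1/2},\qquad\|a_t-a\|_2\prec1,\qquad\|z^l_t(x)-\tilde z^l(x)\|_2\prec1 .
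\]
The gates $G^l_t(x)$ and $\tilde G^l(x)$ differ in $\Op(n^{2/3})$ places. We have $\|\tilde b^l(x)\|_\infty\prec1$, and $b^l_t(x)-\tilde b^l(x)$ is negligible. Moreover,
\begin{align*}
\tfrac1nH^l_s(y)^\top H^l_t(x)&=Q^l(y,x)+\Op(n^{-1/6}),\\
\tfrac1n\delta^l_s(y)^\top\delta^l_t(x)&=\textstyle\prod_{i=l}^Lq^i(y,x)+\Op(n^{-1/6}).
\end{align*}
\end{lemma}
\begin{proof}
By induction on $t$ in \eqref{eq:update}, we have $\|A^l_t\|\prec1$, the variables $a_t,H^l_t,\delta^l_t$ have norm $\Op(\sqrt n)$, and the first two bounds hold. The third follows layer by layer from the Lipschitz continuity of $\sigma$ and Lemma~\ref{le:coupling}(ii).

A gate can differ from $\tilde G^l$ only where $|\tilde z^l|\le n^{-1/3}$ or $|z^l_t-\tilde z^l|>n^{-1/3}$. Each of these occurs in $\Op(n^{2/3})$ places. Lemmas~\ref{le:words}(ii) and~\ref{le:perturbed} now give the claims on $b^l$, whose word has no diagonal factor in layer $l$. They also give $\|\delta^l_t-\tilde\delta^l\|_2\prec n^{1/3}$. Together with Lemma~\ref{le:words}(iii), this proves the last formula.

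Finally,
\[
H^l_t-H^l_0=G^l_t\big(A^l_tH^{l-1}_t-A^l_0H^{l-1}_0\big)+(G^l_t-G^l_0)Z^l_0 .
\]
Since $\|Z^l_0\|_\infty\prec1$, induction on $l$ gives $\|H^l_t-H^l_0\|\prec n^{1/3}$. Hence also $\|H^l_t-\tilde G^l\tilde Z^l\|\prec n^{1/3}$. The rows of $\tilde G^l\tilde Z^l$ are independent, and Lemma~\ref{le:fields}(i) gives the remaining formula.
\end{proof}

From now on we assume the hypothesis of Theorem~\ref{thm:slopes}\,b) and fix $l$. Define
\begin{equation}\label{eq:zeta}
\zeta=-\sum_{t:\,x_t\ne y}\ \sum_{j=1}^l\eta_jc^j_t\ \tilde A^l\tilde G^{l-1}(y)\cdots\tilde A^{j+1}\tilde G^j(y)\ \tilde\delta^j(x_t),
\end{equation}
where the product in front of $\tilde\delta^j$ is empty for $j=l$. In \eqref{eq:zeta} we round each $p_t$ to the grid $n^{-1}\mathbb Z^{d+1}$, which changes $c^j_t$ by $O(1/n)$. There are only polynomially many possible rounded values. By a union bound, we may therefore treat the coefficients of $\zeta$ as deterministic in all probabilistic estimates. By Lemma~\ref{le:words}(ii), $\|\zeta\|_\infty\prec1$.

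Abbreviate $\tilde z=\tilde z^l(y)$. The \emph{type} of neuron $k$ is $\tau_k=(\chi(\tilde z^l_k(x)))_{x\in\mathcal P\setminus\{y\}}$. Let $\mathcal G$ be generated by the types, by $a$, by all $\tilde A^j$, and by the $\tilde Z^j$ with $j\ne l$. Then $\zeta$ and $\tilde b^l(y)$ are $\mathcal G$-measurable. Given $\mathcal G$, the rows of $\tilde Z^l$ are independent, each conditioned on its type. There are finitely many types, so each $\tilde z_k$ has a conditional density bounded by a constant.

\begin{lemma}[step 4]\label{le:switch}
Let $\omega=\sqrt n\,\tilde z+\zeta$. The matrices $G^l_J(y)$ and $\diag\chi(\omega)$ differ in $\Op(n^{4/9})$ places.
\end{lemma}
\begin{proof}
Put $\Delta^j=\sqrt n\,(z^j_J(y)-z^j_0(y))$. We can write $\sigma(z^j_J(y))-\sigma(z^j_0(y))=n^{-1/2}\hat G^j\Delta^j$, where $\hat G^j$ is diagonal with entries in $[0,\sqrt2]$ and differs from $\tilde G^j(y)$ in $\Op(n^{2/3})$ places. By \eqref{eq:update},
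\[
\Delta^j=A^j_0\hat G^{j-1}\Delta^{j-1}-\eta_j\sum_t\hat c^j_t\,\delta^j_{t'}(x_t),\qquad
\hat c^j_t=\tfrac1n\,y^\top H^{j-1}_J(y)^\top H^{j-1}_{t'}(x_t)p_t ,
\]
where the first term is absent for $j=1$. By Lemma~\ref{le:apriori}, $\hat c^j_t=c^j_t+\Op(n^{-1/6})$.

Solving this recursion expresses $\Delta^l$ as a combination of perturbed words applied to the vectors $a_{t'}$. In each of them, the only diagonal factor in layer $l$ is the gate at $x_t$. We apply Lemma~\ref{le:perturbed}. The terms with $x_t=y$ have coefficients $\Op(n^{-1/6})$, so they are negligible. Division by $\nu_l$ changes $\Delta^l$ by a vector of norm $\Op(1)$. Hence
\[
\sqrt n\,z^l_J(y)/\nu_l=\omega+v+e .
\]
Here $e$ is negligible, $\|v\|_\infty\prec1$, and $v_k\ne0$ only if $G^l_{t'}(x_t)$ and $\tilde G^l(x_t)$ differ at $k$ for some $x_t\ne y$.

If the two matrices in the statement differ at $k$, then $|\omega_k|\le|v_k|+|e_k|$. The number of $k$ with $|e_k|>n^{-1/18}$ is $\Op(n^{1/3+1/9})$. By the bounded conditional densities, the number of $k$ with $|\omega_k|\le n^{-1/18}$ is $\Op(n^{1/2-1/18})$. Both exponents equal $4/9$.

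Each remaining $k$ has $v_k\ne0$ and $|\omega_k|\prec1$, hence $|\tilde z_k|\prec n^{-1/2}$. Since $v_k\neq0$, there is an $x_t\ne y$ with
\[
|\tilde z^l_k(x_t)|\le n^{-1/6}\qquad\text{or}\qquad|z^l_{t'}(x_t)-\tilde z^l(x_t)|_k>n^{-1/6}.
\]
The pair $(\tilde z_k,\tilde z^l_k(x_t))$ has a bounded joint density, so the first case occurs $\Op(n^{1-1/2-1/6})=\Op(n^{1/3})$ times. By Lemma~\ref{le:apriori}, so does the second.
\end{proof}

\begin{lemma}[step 5]\label{le:flux}
With all kernels evaluated at $(y,x_t)$,
\[
F^l=-\sum_{t:\,x_t\ne y}\ \sum_{j=1}^l\eta_jc^j_t\,(\partial_wq^l)\prod_{j\le i\le L,\ i\ne l}q^i+\Op(n^{-1/18}).
\]
\end{lemma}
\begin{proof}
Write $\tilde b=\tilde b^l(y)$ and $\xi=\tilde Z^l(y)w$. By Lemma~\ref{le:coupling}(ii), $G^l_0(y)=\tilde G^l(y)$ with overwhelming probability. We have $\chi(\omega_k)\ne\chi(\tilde z_k)$ only if $|\tilde z_k|\prec n^{-1/2}$. By Lemma~\ref{le:switch}, the sum defining $F^l$ thus has $\Op(\sqrt n)$ nonzero terms.

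Replacing $b^l_J$ by $\tilde b$ costs $\Op(n^{-1/2}(n^{1/6+1/4}+n^{-1/6+1/2}))=\Op(n^{-1/12})$. Replacing $Z^l_0w$ by $\xi$ costs $\Op(n^{-1/2})$. Replacing the gates by those of Lemma~\ref{le:switch} costs $\Op(n^{4/9-1/2})$. Therefore
\begin{equation}\label{eq:idealflux}
F^l=n^{-1/2}\sum_k\tilde b_k\xi_k\big(\chi(\tilde z_k+n^{-1/2}\zeta_k)-\chi(\tilde z_k)\big)+\Op(n^{-1/18}).
\end{equation}
Given $\mathcal G$, the summands are independent. For $h\le1$ and every $r$ we have $\E[|\xi_k|^r\mathbf 1_{|\tilde z_k|\le h}\,|\,\mathcal G]\le C_rh$. By Rosenthal's inequality, the main term of \eqref{eq:idealflux} is within $\Op(n^{-1/4})$ of its conditional mean.

Let $\varphi$ be the standard normal density. For a type $\tau$ of positive probability, put
\[
\psi_\tau(s)=\sqrt2\,\varphi(s)\,\E[\xi_1\mathbf 1_{\tau_1=\tau}\,|\,\tilde z_1=s]\,\big/\,\PP[\tau_1=\tau].
\]
Changing the condition from $0$ to $s$ shifts the Gaussian row by $O(|s|)$. Each $\tilde z^l_1(x)$ with $x\ne y$ has positive conditional variance, so the type changes with probability $O(|s|)$. By Cauchy--Schwarz, $\psi_\tau(s)=\psi_\tau(0)+O(|s|^{1/2})$. The same continuity shows that types of probability zero also have probability zero given $\tilde z_1=0$. For $|h|\le1$ we obtain
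\[
\E\big[\xi_k(\chi(\tilde z_k+h)-\chi(\tilde z_k))\,\big|\,\mathcal G\big]=\int_{-h}^0\psi_{\tau_k}(s)\,ds=h\,\psi_{\tau_k}(0)+O(|h|^{3/2}).
\]
Hence $F^l=\frac1n\tilde b^\top\Psi\zeta+\Op(n^{-1/18})$ with $\Psi=\diag(\psi_{\tau_k}(0))$.

Insert \eqref{eq:zeta} and apply Lemma~\ref{le:words}(iii), with $B^l=\Psi$ and $B^i=\tilde G^i(y)$ for $i\ne l$. Each normalized trace is an average of bounded independent variables. Up to $\Op(n^{-1/2})$, it equals $q^i(y,x_t)$ for $i\ne l$, and for $i=l$ it equals
\[
\sqrt2\,\varphi(0)\,\E\big[\xi_1\chi(\tilde z^l_1(x_t))\,\big|\,\tilde z_1=0\big]=\partial_wq^l(y,x_t),
\]
by Lemma~\ref{le:fields}(iii).
\end{proof}

\subsection{Proof of Lemma~\ref{le:sphere}}\label{sec:proofsphere}

On the sphere, $\Sigma^l=\kappa(\Sigma^{l-1})$ and $q^l=\kappa'(\Sigma^{l-1})$. For $\rho\perp x$ the chain rule gives $\nabla_x\Sigma^{l-1}\cdot\rho=(y\cdot\rho)\prod_{j<l}q^j$. This proves a).

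The kernel $(y\cdot x)^j$ has a positive eigenvalue in degree $k$ if $j-k$ is even and nonnegative, and eigenvalue zero otherwise. The Taylor coefficients of $\kappa$ are positive at order $1$ and at all even orders, and they vanish at the other orders. For $L=1$ this gives the signs in b), since $\Theta=\eta_1c\,\kappa'(c)+\eta_2\kappa(c)$ with $c=y\cdot x$. For $L\ge2$, the series of $\Sigma^{L-1}$ has positive constant and linear terms. All coefficients of $\Sigma^L$ and of $q^L$ are then positive. Every term of $\Theta$ contains one of these two factors, so the signs follow again.

For the asymptotics we use the case $\nu=1/2$ of \cite[Theorem 1]{BB}, in the following form. If a kernel on $S^d$ is a function $K\in C^\infty[0,\pi]$ of the angle $\alpha$, then its eigenvalue in degree $k$ is
\begin{equation}\label{eq:BB}
C_d\big(-K'(0)+(-1)^kK'(\pi)+o(1)\big)\,k^{-d-1},\qquad C_d>0 .
\end{equation}
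For $d=1$ this follows from two integrations by parts.

We have $\frac{d}{d\alpha}\kappa(\cos\alpha)=-(1-\alpha/\pi)\sin\alpha$. Thus $2\sin^2(\alpha_1/2)=1-\kappa(\cos\alpha)$ is $\alpha^2$ times a positive smooth function. Consequently $\alpha\mapsto\alpha_1$ is a smooth map from $[0,\pi]$ to $[0,\pi/2]$, with derivative $1$ at $0$ and derivative $0$ at $\pi$. All our scalar kernels are therefore smooth in $\alpha$, and
\[
-\Theta'(0)=\frac1\pi\sum_{l=1}^L(L+1-l)\eta_l,\qquad\Theta'(\pi)=\frac{\beta\eta_1}\pi .
\]
Let $\Pi=\prod_{j=1}^Lq^j$. Then $(\Sigma^L)'=-\Pi\sin\alpha$. The kernel $K=-\Delta\Sigma^L$ has eigenvalues $\Lambda_ks_k$ and satisfies
\[
K=d\,\Pi\cos\alpha+\Pi'\sin\alpha,\qquad-K'(0)=\frac{(d+1)L}\pi,\qquad K'(\pi)=\frac{(d+1)\beta}\pi .
\]
We have $\beta\le1/2$ for $L\ge2$, and for $L=1$ all large active $k$ are even. So the leading constant in \eqref{eq:BB} is positive for $K$, and also for $\Theta$ if a hidden layer is trained. This proves b) and \eqref{eq:mk}. For $L=1$ we have $K+\Sigma^1=(d+1)q^1\cos\alpha$. Hence $\vartheta_k=\big(\eta_2+\eta_1\frac{1+\Lambda_k}{d+1}\big)s_k$, which gives the exact formula. \qed

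\subsection{Proof of Theorem~\ref{thm:flow} and Corollary~\ref{cor:derivative}}\label{sec:proofflow}

The $Q^l$ are bounded and the $q^l$ are smooth in the angle. Hence $\Gamma(\cdot,x)$ and $\Theta(\cdot,x)$ are bounded and Lipschitz on $\X$, uniformly in $x\in\X$. Embed the Lipschitz functions into the Hilbert space $\mathcal H=H^1(\X)\times\R^N$ by $f\mapsto(f,(f(\xtr_i))_i)$. By the assumption on the loss, the right side of \eqref{eq:flow} is a globally Lipschitz map on $\mathcal H$, and
\begin{equation}\label{eq:second}
\int\|\mathcal B(f,x)\|_{\mathcal H}^2\,\mu(x)\,dx\le C\big(1+\|f\|_{\mathcal H}^2\big).
\end{equation}
So \eqref{eq:flow} has a unique global solution. Its integral form shows that each $f_T$ is a Lipschitz function.

Define $g_0=0$ and $g_{t+1}=g_t-\gamma\mathcal B(g_t,X_t)$. This is the Euler scheme for \eqref{eq:flow}, perturbed by martingale differences. By \eqref{eq:second} and the discrete Gronwall inequality, $\E\|g_t\|_{\mathcal H}^2$ is bounded for $t\le T/\gamma$. The martingale therefore has second moment $O(\gamma^2\cdot T/\gamma)$, and a second application of Gronwall's inequality gives
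\begin{equation}\label{eq:euler}
\E\|g_{\lfloor T/\gamma\rfloor}-f_T\|_{\mathcal H}^2\le C_T\,\gamma .
\end{equation}

Now fix $\gamma$ and condition on $Y$ and the $X_t$. Almost surely, these points and the $\xtr_i$ are pairwise non-parallel. Step $t$ of the algorithm consists of $N+1$ elementary updates. With $f=f^n_t$, their vectors are $p=\gamma\ell_i'(f(\xtr_i))\xtr_i$ at $\xtr_i/|\xtr_i|$, and $p=\gamma(r_f(X_t)X_t+\rho_f(X_t))$ at $X_t/|X_t|$.

Suppose that the vectors of the first $t$ steps converge in probability, as $n\to\infty$, to those formed with $g_0,\dots,g_{t-1}$. After truncating them at a large radius, Theorem~\ref{thm:slopes} applies. Part a) gives $f^n_t\to g_t$ at $\xtr_i$, $X_t$ and $Y$. No update has yet been made at $X_t$ or $Y$, so part b) gives $\nabla f^n_t\to\nabla g_t$ at these two points. Hence the vectors of the next step converge too, and the claim holds for all $t$ by induction. Integrating over the conditioning and using \eqref{eq:euler} proves Theorem~\ref{thm:flow}.

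In Corollary~\ref{cor:derivative}, the vector of each update at $\xtr_i$ is $\gamma(\nabla_\X f(\xtr_i)-v_i)$, which is orthogonal to $\xtr_i$. So Theorem~\ref{thm:slopes}\,b) applies at the training points as well, and the same induction works. By Lemma~\ref{le:sphere}\,a), the limit is gradient descent from zero in the RKHS of $\bar\eta\Sigma^L$. By Lemma~\ref{le:fields}(ii), the prescribed derivative functionals are linearly independent on this space. For small $\gamma$, gradient descent on this linear least-squares problem therefore converges to the interpolant of least norm. \qed

\subsection{Proof of Theorem~\ref{thm:functional}}\label{sec:prooffunctional}

By Lemma~\ref{le:sphere}\,a), the flow is
\begin{equation}\label{eq:sphereflow}
\partial_Tf_T=-\Theta(f_T-f^\star)+\bar\eta\,\Sigma^L\dv\rho_{f_T},
\end{equation}
and it stays in $\mathcal V$. In case a), $\rho_f=\lambda\nabla_\X f$, so
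\[
[f_T]_k=\frac{1-e^{-\vartheta_k(1+\lambda m_k)T}}{1+\lambda m_k}\,[f^\star]_k .
\]
By dominated convergence, $f_T\to\sum_k[f^\star]_k/(1+\lambda m_k)$ in $L^2$. This is the stated minimizer, and the factors are bounded above and away from zero.

In case b), $\vartheta_k/s_k\asymp(1+k)^2$. Thus $\mathcal F$ is $C^1$ and strongly convex on $\mathcal V\cap H^1$, and \eqref{eq:sphereflow} reads $\partial_Tf_T=-\bar\eta\Sigma^L\mathcal F'(f_T)$. Let $\|f\|_\Sigma^2=\sum_k\|[f]_k\|_{L^2}^2/(\bar\eta s_k)$. Since $s_k\le C(1+k)^{-2}$, the operator $\Sigma^L$ is bounded from $H^{-1}$ to this norm. For every finite sum $h$ of active harmonics we get
\[
\tfrac{d}{dT}\mathcal F(f_T)=-\|\partial_Tf_T\|_\Sigma^2\le0,\qquad
\tfrac{d}{dT}\tfrac12\|f_T-h\|_\Sigma^2=\langle\mathcal F'(f_T),h-f_T\rangle\le\mathcal F(h)-\mathcal F(f_T).
\]
Integration gives $\mathcal F(f_T)\le\mathcal F(h)+\|h\|_\Sigma^2/(2T)$. Such $h$ are dense, so $\mathcal F(f_T)\to\min\mathcal F$. Strong convexity yields convergence in $H^1$. \qed

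\subsection{Proof of Theorem~\ref{thm:blowup} and Corollary~\ref{cor:blowup}}\label{sec:proofblowup}

Suppose $\mathcal E<\infty$, and let $T_j\to\infty$ attain the limit inferior. Average \eqref{eq:flow} over $[0,T_j]$ with the probability density $6t(T_j-t)/T_j^3$. After an integration by parts, the average of $\partial_tf_t$ is $O(1/T_j)$ in $H^1$. Along a subsequence, the averages of $f_t$ and $\rho_{f_t}$ converge weakly to some $\bar f\in H^1$ and $\bar\rho\in L^2$, whose norms are at most $C(1+\mathcal E)$. In all three cases the value residuals are affine in $f$, and in case c) point evaluations are continuous on $H^1$. So we may pass to the limit in the averaged equation.

\emph{Case a).} The limit equation is $\Theta(\mu(\bar f-f^\star))=\bar\eta\Sigma^L\dv(\mu\bar\rho)$. For active $k$ this means
\[
[\mu(\bar f-f^\star)]_k=\frac{\bar\eta s_k}{\vartheta_k}\,[\dv(\mu\bar\rho)]_k .
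\]
The factor is $O((1+k)^{-2})$, and $\|\dv(\mu\bar\rho)\|_{H^{-1}}\le C\|\bar\rho\|_{L^2}$. For $L\ge2$ we conclude that $\|\mu(\bar f-f^\star)\|_{H^1}\le C(1+\mathcal E)$. For $L=1$ the same holds with $\bar f$ replaced by its even part. Dividing by $\mu$ proves a).

\emph{Case c).} Let $\varpi=\sum_i(\bar f(\xtr_i)-y_i)\delta_{\xtr_i}$. The limit equation is $\Theta\varpi=\lambda\bar\eta\Sigma^L\bar f''$. As in a), the even part of $\varpi$ lies in $H^1$. The points are non-parallel, so $\varpi=0$ and $\bar f$ interpolates the labels. Then $\Sigma^L\bar f''=0$. Since $\bar f\in\mathcal V$, it follows that $\bar f$ is constant, a contradiction.

\emph{Case b).} The limit equation is $\int\Gamma(\cdot,x)\cdot\bar p(x)\,dx=0$ on $\X$, where $\bar p=(\bar f-f^\star)x+\lambda\nabla_\X\bar f$. Project the cube radially into the open upper hemisphere, and let $U$ be the image of its interior. Split $\bar p(x)$ into its components parallel and orthogonal to $x$. By homogeneity and Lemma~\ref{le:sphere}\,a),
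\[
\Theta h=\bar\eta\,\Sigma^L\dv v\quad\text{on }U .
\]
Here $h$ and the tangent field $v$ are in $L^2$ and supported in $\overline U$, and $h$ is a smooth positive multiple of $\bar p\cdot x$. By Lemma~\ref{le:sphere}\,b), the right side belongs to $H^{d+2}(S^d)$.

An open hemisphere contains no antipodal points. There, $\Theta$ is a smooth function of the geodesic distance, with $\Theta'(0)\ne0$. Its leading singularity is a nonzero multiple of $|x-y|$, whose Fourier transform in $d$ variables is a nonzero multiple of $|\xi|^{-d-1}$ away from the origin. Thus $\Theta$ is a classical elliptic pseudodifferential operator of order $-d-1$ on the hemisphere. Local elliptic regularity \cite[Chapter 7]{Tay} gives $h\in H^1_{\mathrm{loc}}(U)$.

In the coordinates $x\in(-1,1)^d$, this says that $(1+|x|^2)(\bar f-f^\star)+\lambda\,x\cdot\nabla\bar f\in H^1_{\mathrm{loc}}$. Hence, on a ball around the origin,
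\[
f^\star=h_1+x\cdot\nabla h_2,\qquad h_1\in H^1,\quad h_2=\frac{\lambda\bar f}{1+|x|^2}\in H^1 .
\]
Choose $\phi\in C_c^\infty(\frac12,1)$ with integral one. The target $f^\star$ is invariant under dilations, so an integration by parts in $s$ gives
\[
f^\star(x)=\int f^\star(sx)\phi(s)\,ds=\int h_1(sx)\phi(s)\,ds-\int h_2(sx)\,(s\phi(s))'\,ds .
\]
The right side is in $H^1$ on the ball, whereas $f^\star$ has a jump there. This contradiction proves b).

\emph{The corollary.} In each of its cases $\LL(f)\ge c\|f\|_{H^1}^2-C$, and $\mathcal E=\infty$. This gives the first claim. Given $A$, choose $T$ with $\LL(f_T)>A$. By monotone convergence, the inequality persists when $u$ is replaced by $\min(u,A')$ for a large $A'$. This truncated integrand is bounded. The truncated loss is therefore continuous under convergence in measure of $(f,\nabla_\X f)$ together with convergence of the values at the training points. Theorem~\ref{thm:flow} gives the second claim. \qed

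\end{document}
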